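\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,bm}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Theorem}{\textbf{Theorem}}

\begin{document}

\title{Quasi-Equiangular Frames (QEFs): An Elementary Proof of the Restricted Isometry Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frames of low coherence are natural sensing matrices for Compressive Sensing. Shi, Zhang and Wang introduced Quasi-Equiangular Frames (QEFs) as a relaxation of Equiangular Tight Frames and gave a two-sided probabilistic bound for their Restricted Isometry Constant. Their proof rests on a theorem about outlying eigenvalues of deformed Wigner matrices. This paper proves the same bound without random matrix theory. The lower bound comes from one test vector. The upper bound is deterministic unless the sparsity exceeds half the number of frame vectors, and then it suffices to bound the absolute row sums of one matrix. The only concentration result used is Hoeffding's inequality. All constants are explicit, and for a fixed confidence level the error in the lower bound improves from $O(\log k/\sqrt{k})$ to $O(1/k)$, where $k$ is the sparsity.
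\end{abstract}

\section{Introduction}

Equiangular Tight Frames (ETFs) attain the Welch bound on coherence \cite{Welch}, which makes them candidates for deterministic sensing matrices \cite{BFMW,Mixon}. Because they exist only in special dimensions, several relaxations have been studied. These include the Quasi-Equiangular Frames (QEFs) of Shi, Zhang and Wang \cite{SZW} and the $\epsilon$-equiangular frames of Bryant and \'O Cath\'ain \cite{BOC}.

The main theorem of \cite{SZW} bounds the Restricted Isometry Constant (RIC) of a QEF whose correlations are modeled as independent random variables. Its lower bound is derived from the outlier theorem of Pizzo, Renfrew and Soshnikov \cite[Theorem 1.2]{PRS}, which is proved by resolvent estimates and cumulant expansions. Its upper bound is derived from Bernstein's inequality and a union bound over all supports. We know of no other proof in the literature.

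We give a short proof based on two observations. First, the clique of size $k$ assumed in the theorem forces the perturbation of each correlation to be $O(1/k)$. At that scale a single Rayleigh quotient is more accurate than the theorem requires. Second, the upper bound is weaker than the worst-case Gershgorin bound unless $k$ exceeds half the number of frame vectors. In that remaining case we can afford to sum over whole rows, so supports never have to be counted.

The ingredients are classical. Gershgorin's theorem and a clique determine the RIC of an ETF in \cite[Theorem 20]{BFMW} and \cite[Theorem 37]{Mixon}, and our proof is a perturbed form of that argument. The reduction to row sums is also the first step of the upper bound in \cite{SZW}. The all-ones vector is the standard approximate eigenvector of a random matrix with nonzero mean \cite{FK,KV}. Bounding a clique by the squared norm of the sum of its vectors is well known; see \cite[Lemma 2.1]{BDKS}.

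Section II states the model and the theorem, and Section III contains the whole proof. Section IV evaluates the bounds on an example.

We write $\mathbb{P}$, $\mathbb{E}$ and $\mathrm{Var}$ for probability, expectation and variance, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The identity matrix is $\bm I$, and $\bm G_\Lambda$ is the principal submatrix of $\bm G$ indexed by $\Lambda$. Logarithms are natural.

\section{QEFs and Their Restricted Isometry Constants}

\subsection{Definition of QEFs}

For $1\le n<N$, let $\mu_E=\sqrt{\frac{N-n}{n(N-1)}}$ be the Welch bound.

\begin{Def}[\cite{SZW}]
A frame $\bm\Phi=[\bm\phi_1,\dots,\bm\phi_N]\in\mathbb{R}^{n\times N}$ is a QEF with parameter $\varepsilon>0$ if, for all $i$ and all $j\ne i$,
\begin{equation*}
\bigl|\,\|\bm\phi_i\|_2^2-1\bigr|\le\varepsilon,\qquad
\bigl|\,|\langle\bm\phi_i,\bm\phi_j\rangle|-\mu_E\bigr|\le\varepsilon .
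\end{equation*}
\end{Def}

When $\varepsilon<\mu_E$, the \emph{sign matrix} $\bm S$ of the QEF is defined by $S_{ii}=0$ and $S_{ij}=\operatorname{sign}\langle\bm\phi_i,\bm\phi_j\rangle$ for $i\ne j$. A \emph{clique} is an index set on which every off-diagonal entry of $\bm S$ is $-1$. Subsets of cliques are cliques.

\subsection{The Restricted Isometry Constant of QEFs}

As in \cite{SZW}, the signs are held fixed and the Gram matrix is modeled by
\begin{equation}\label{model}
\bm G=\bm I+\mu_E\bm S+\bm F .
\end{equation}
Here $\bm F$ is symmetric, and its entries $f_{ij}$, $i\le j$, are i.i.d.\ with $|f_{ij}|\le\varepsilon$ and $\mathbb{E}f_{ij}=0$. Put
\begin{equation*}
\sigma^2=\mathrm{Var}(f_{ij}),\quad f=\mathbb{E}|f_{ij}|,\quad v=\mathrm{Var}(|f_{ij}|).
\end{equation*}
The RIC for sparsity $k$ is
\begin{equation}\label{ric}
\delta_k=\max_{|\Lambda|=k}\|\bm G_\Lambda-\bm I\|_2 .
\end{equation}
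A realization of (\ref{model}) need not be positive semidefinite or have rank $n$. We assume neither property, since (\ref{ric}) makes sense without them.

If $\bm F=\bm 0$ and there is a clique of size $k$, then $\delta_k=(k-1)\mu_E$, as for ETFs \cite{BFMW}. The next statement is Theorem 1 of \cite{SZW}, with its unspecified constant and thresholds made explicit.

\begin{Theorem}
Let $\bm S$ be the sign matrix of a QEF $\bm\Phi\in\mathbb{R}^{n\times N}$ with parameter $\varepsilon\le\mu_E/2$, and let $\bm G$ follow (\ref{model}). Let $t>0$, suppose that there is a clique of size $k\ge\max\{9,t\}$, and put
\begin{equation*}
L=\log k+k\log(eN/k)+t .
\end{equation*}
Then, with $C=2$ and with probability at least $1-e^{-t}$, both of the following hold:
\begin{align}
\delta_k&\ge(k-1)\mu_E+\frac{\sigma^2}{\mu_E}-\frac{C\log k}{\sqrt k},\label{lower}\\
\delta_k&\le(k-1)\mu_E+kf+L\biggl[\frac{\varepsilon}{3}+\sqrt{\frac{\varepsilon^2}{9}+\frac{2kv}{L}}\biggr].\label{upper}
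\end{align}
\end{Theorem}

We will deduce this from a sharper estimate. For any sign pattern with a clique of size $k\ge3$, and for all $\varepsilon,t>0$, the model (\ref{model}) satisfies
\begin{equation}\label{sharp}
-2\varepsilon\sqrt{t+1}\ \le\ \delta_k-(k-1)\mu_E\ \le\ kf+\tfrac23\varepsilon L
\end{equation}
with probability at least $1-e^{-t}$. The following remarks concern the scope of the theorem and are not used in its proof.

Remark 1. The proof gives (\ref{lower}) with $3$ in place of $C\log k$, so every $C>0$ works for large $k$. Taking $t=k$ and applying the Borel--Cantelli lemma shows that, along any sequence of such models indexed by $k$, (\ref{lower}) almost surely holds for all large $k$. This is the form of the lower bound in the proof in \cite{SZW}.

Remark 2. For a fixed $C$, the condition in \cite{SZW} that $k$ be sufficiently large must depend on $t$. Take the regular simplex, where $N=n+1$, $\mu_E=1/n$ and all signs are negative. Let $k=n$ and $\varepsilon=c/n$ with a fixed $c\in(0,1/2]$, and let $f_{ij}=\pm\varepsilon$ with equal probability. With positive probability all $f_{ij}$ equal $\varepsilon$, and then the row sums give $\delta_k\le(k-1)\mu_E-c(k-2)/k$. This violates (\ref{lower}) for large $k$, so one cannot let $t\to\infty$ with $k$ fixed.

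Remark 3. The existence of $\bm\Phi$ serves only to make $C$ absolute. For an arbitrary sign pattern and any $\varepsilon\le\mu_E$,
\begin{equation*}
\sigma^2/\mu_E+2\varepsilon\sqrt{t+1}\le\mu_E\bigl(1+2\sqrt{t+1}\bigr).
\end{equation*}
For $k\ge\max\{9,t\}$ the right side is at most $3\mu_E\sqrt k$. Thus (\ref{sharp}) gives the theorem with $C=2k\mu_E$, and the proof in \cite{SZW} also lets $C$ depend on $k\mu_E$. If moreover $k\le n$, then $\mu_E\le1/\sqrt k$, and $C=1$ works once $\log k\ge1+2\sqrt{t+1}$.

Remark 4. The term $\sigma^2/\mu_E$ is the F\"uredi--Koml\'os correction to the top eigenvalue of a random matrix with nonzero mean \cite{FK}. Theorem 1 does not identify this correction, and we do not rederive it. Under the hypotheses of the theorem it is $O(1/k)$, far below the error allowed in (\ref{lower}).

\section{The Proof of Theorem 1}

We use Hoeffding's inequality \cite[Theorem 2]{Hoeffding}: if $Z$ is a sum of independent random variables with values in intervals of lengths $\ell_1,\dots,\ell_m$, then for $a>0$,
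\begin{equation}\label{hoeffding}
\mathbb{P}\{Z-\mathbb{E}Z\ge a\}\le\exp\Bigl(-\frac{2a^2}{\ell_1^2+\dots+\ell_m^2}\Bigr).
\end{equation}
We first show that each side of (\ref{sharp}) fails with probability at most $e^{-t}/2$.

\emph{The lower bound.} Let $\Lambda_0$ be a clique of size $k$, and let $\bm u$ be the unit vector equal to $1/\sqrt k$ on $\Lambda_0$ and $0$ elsewhere. Then
\begin{equation*}
\delta_k\ge-\bm u^T(\bm G-\bm I)\bm u=(k-1)\mu_E-\bm u^T\bm F\bm u .
\end{equation*}
The quantity $\bm u^T\bm F\bm u$ is a sum of independent centered terms: $k$ of the form $f_{ii}/k$ and $\binom k2$ of the form $2f_{ij}/k$. Their squared interval lengths add up to $k(2\varepsilon/k)^2+\binom k2(4\varepsilon/k)^2\le8\varepsilon^2$. By (\ref{hoeffding}),
\begin{equation*}
\mathbb{P}\{\bm u^T\bm F\bm u\ge2\varepsilon\sqrt{t+1}\}\le e^{-t-1}\le\tfrac12e^{-t}.
\end{equation*}

\emph{The upper bound.} Let $R_i=\sum_{j=1}^N|f_{ij}|$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so
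\begin{equation}\label{rows}
\delta_k-(k-1)\mu_E\le\min\bigl\{k\varepsilon,\ \max_iR_i\bigr\}.
\end{equation}
Put $b=kf+\frac23\varepsilon L$. If $b\ge k\varepsilon$, there is nothing more to prove. Otherwise $L<3k/2$, so $\log(N/k)<1/2$ and $N<2k$. With $s=\log N+t$ we have $L\ge k+s$, because $k\log(N/k)\ge\log(N/k)$. Hence
\begin{equation*}
b>2b-k\varepsilon\ge Nf+\tfrac13\varepsilon(k+4s)\ge Nf+\tfrac43\varepsilon\sqrt{ks}.
\end{equation*}
Each $R_i$ is a sum of $N<2k$ independent variables in $[0,\varepsilon]$ and has mean $Nf$. Applying (\ref{hoeffding}) to each row gives
\begin{equation*}
\mathbb{P}\{\max_iR_i>b\}\le Ne^{-16s/9}\le N^{-7/9}e^{-t}\le\tfrac12e^{-t},
\end{equation*}
since $N\ge3$. This proves (\ref{sharp}).

\emph{From (\ref{sharp}) to Theorem 1.} The bracket in (\ref{upper}) is at least $2\varepsilon/3$, so (\ref{upper}) follows. For (\ref{lower}), apply the frame $\bm\Phi$ to the same vector $\bm u$. Definition 1 and $\mu_E-\varepsilon\ge\varepsilon$ give
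\begin{equation*}
0\le\|\bm\Phi\bm u\|_2^2\le1+\varepsilon-(k-1)(\mu_E-\varepsilon)\le1-(k-2)\varepsilon .
\end{equation*}
Thus $\varepsilon\le1/(k-2)$. Also $\sigma^2/\mu_E\le\varepsilon^2/\mu_E\le\varepsilon/2$. Therefore
\begin{equation}\label{error}
\frac{\sigma^2}{\mu_E}+2\varepsilon\sqrt{t+1}\le\frac{\frac12+2\sqrt{t+1}}{k-2}.
\end{equation}
For $k\ge\max\{9,t\}$, the numerator on the right is at most $\frac73\sqrt k$ and the denominator is at least $\frac79k$. The quotient is therefore at most $3/\sqrt k\le2\log k/\sqrt k$. So the left inequality in (\ref{sharp}) implies (\ref{lower}), and the proof is complete.

\section{Numerical Comparison}

We evaluate the formulas, without simulation, at one of the parameter choices in \cite{SZW}: $N=500$, $n=100$, $k=10$, $\varepsilon=0.3\mu_E$, and $f_{ij}$ uniform on $[-\varepsilon,\varepsilon]$. Then $\mu_E\approx0.0895$, $\sigma^2=\varepsilon^2/3$, $f=\varepsilon/2$ and $v=\varepsilon^2/12$. Take $t=3$, so that $1-e^{-t}>0.95$ and $L\approx54.4$. After rounding, (\ref{lower}) and (\ref{upper}) read
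\begin{equation*}
(9.03-8.13\,C)\mu_E\le\delta_{10}\le22.1\mu_E .
\end{equation*}
At the same confidence level, (\ref{sharp}) and (\ref{rows}) give
\begin{equation*}
7.8\mu_E\le\delta_{10}\le12\mu_E ,
\end{equation*}
and this upper bound holds for every realization.

\section{Conclusion}

The RIC bound of Shi, Zhang and Wang follows from one Rayleigh quotient, a row sum estimate and Hoeffding's inequality. It needs neither the spectral theory of deformed Wigner matrices nor a union bound over supports. The argument also removes $v$ from the upper bound and, by (\ref{error}), reduces the error in the lower bound to $O(\sqrt{t+1}/k)$.

\end{document}
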